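\documentclass[12pt,letterpaper]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\real}{Re}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{Order-optimal Sampling Rates for Passivity-based Decentralized Control of Diffusively-coupled Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local passivating controllers stabilize a diffusively-coupled network in continuous time whatever its size and topology, but their digital implementations need not. We determine how fast they must sample. We consider linear single-input subsystems with scalar coupling ports which state feedback can make strictly passive. The network is undirected, with weighted size at most $N$, weighted degree at most $\kappa$ and topology changes at least $1/\nu$ apart. A sampling rate of order $1+\min\{N,\sqrt{\kappa},\sqrt{\nu}\}$ is shown to stabilize the exact sampled-data network, using gains from local semidefinite programs and unsynchronized aperiodic clocks. In particular, one sampling period serves all fixed networks built from finitely many subsystem models. If a port has negative high-frequency conductance, this order is necessary in the worst case for every controller acting through a periodic zero-order hold, even a centralized one which knows the future topology. If the conductance is positive, a first-order filter makes a constant rate sufficient. The main tool is an order-sharp inequality which bounds the oscillation of any time-varying undirected diffusion by the energy it dissipates.
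\end{abstract}

\section{Introduction}

Passivity allows the controllers of a large-scale system to be designed separately, with guarantees which do not depend on the network (e.g. see \cite{nahata,hallinan}). These guarantees hold in continuous time, and sampling can destroy the passivity on which they rest \cite{colgate,stramigioli}. Discrete-time passivity can be recovered by modifying the output \cite{mattioni} or by working with a suitable discretization \cite{kawano}. For networks, Aboudonia, Martinelli and Lygeros \cite{aboudonia,martinelli} gave a decentralized synthesis directly in discrete time. Since exact discretization destroys the coupling structure, they certify an approximate model in which the coupling signal is held between samples. In \cite{aboudonia}, stability of the true network is observed in simulation, and varying topologies are left for future work. This leaves a basic question open. How fast must local digital controllers sample when the physical network is large, strongly coupled or changing?

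In this paper, we answer this question for strictly passivable linear subsystems with scalar inputs and ports on undirected networks. Let $N$ bound the size of the network, $\kappa$ its weighted degree and $\nu$ its switching rate. We prove that a sampling rate of order
\begin{equation}\label{law}
1+\min\{N,\sqrt{\kappa},\sqrt{\nu}\}
\end{equation}
suffices for exponential stability of the exact sampled-data network. The controllers are static, are synthesized locally and need no common clock. Thus, on fixed networks the rate depends on neither the size nor the coupling strength, and on switching networks it can be far below the switching rate. This part also covers a class of vector ports.

Whether the rate \eqref{law} is needed depends on the sign of the high-frequency conductance of the uncontrolled port. If it is negative, as for a bus feeding a constant power load, then no controller with a periodic zero-order hold can improve on \eqref{law} by more than a constant factor. Below that rate, some admissible network has a growing mode on which held inputs have no effect. If the conductance is positive, a constant rate suffices once the port output is filtered. We do not determine the optimal order when it is zero, although we treat the microgrid unit of \cite{aboudonia}, which lies on this boundary, directly.

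Existing bounds on the sampling period of emulated controllers \cite{nesic}, including those for subsystems with independent clocks \cite{freirich}, are computed from gains or matrix inequalities which contain the coupling. For parabolic equations, robustness to fast sampling is known with a single clock \cite{logemann,fridman}. To obtain bounds which hold for all graphs and all clocks, we charge the sampling error to the energy dissipated in the coupling. For fixed graphs, this uses the maximal inequality of Stein and Rota \cite{stein,rota}. For switching graphs, we prove that the summed squared oscillations of the nodes are at most $12N$ times the dissipated energy. Related bounds on the movement of trajectories have been studied for products of projections \cite{kirchheim} and for averaging systems whose nonzero weights are bounded below \cite{chazelle}. To our knowledge, the linear bound and the rate \eqref{law} are new.

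Section 2 presents the model. Section 3 gives the controllers and the sufficient sampling rates. Section 4 proves the matching lower bound. Section 5 applies the results to DC microgrids, and Section 6 concludes.

\section{Problem Formulation}

We consider $M$ subsystems which are coupled in continuous time,
\begin{equation}\label{model}
\dot x_i=A_ix_i+B_iu_i+F_iv_i,\qquad y_i=C_ix_i,\qquad v_i=\sum_{j}l_{ij}(t)(y_j-y_i),
\end{equation}
where $x_i\in\mathbb R^{n_i}$ and $u_i,v_i,y_i\in\mathbb R^m$. The weights $l_{ij}(t)=l_{ji}(t)\ge0$ are piecewise constant, and $L(t)$ is their Laplacian matrix. Piecewise constant functions have finitely many jumps on bounded intervals. No connectivity is assumed, so subsystems may be plugged in and out. The power dissipated in the coupling is
\[
\mathcal P(t)=-\sum_iy_i^\top v_i=\frac12\sum_{i,j}l_{ij}(t)\,|y_i-y_j|^2 .
\]

\begin{definition}\label{defpass}
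The $i^{\text{th}}$ subsystem is strictly passivable if there exist $K_i$, $P_i\succ0$ and $\gamma>0$ such that, under $u_i=K_ix_i$ and for all $x_i$ and $v_i$,
\begin{equation}\label{pass}
\frac{d}{dt}\,\frac12x_i^\top P_ix_i\le y_i^\top v_i-\gamma\,x_i^\top P_ix_i .
\end{equation}
\end{definition}

Inequality \eqref{pass} forces $P_iF_i=C_i^\top$. We assume throughout that
\begin{equation}\label{cap}
C_iF_i=c_i^{-1}I_m,\qquad c_i>0 .
\end{equation}
This is automatic for strictly passivable subsystems with $m=1$ and $F_i\ne0$. In an electrical network, $c_i$ is the capacitance at the port. For $m=1$, we also define
\[
a_i=\frac{C_iA_iF_i}{C_iF_i}.
\]
The admittance of the uncontrolled port is $c_is-c_ia_i+O(1/s)$ as $s\to\infty$. Hence, $-c_ia_i$ is its high-frequency conductance.

A network belongs to the class $\mathcal N(N,\kappa,\nu)$ if
\[
\sum_ic_i\le N\min_ic_i,\qquad \sum_jl_{ij}(t)\le\kappa c_i\quad\text{for all }i\text{ and }t,
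\]
and its switching instants are at least $1/\nu$ apart. For identical subsystems, the first condition reads $M\le N$. The value $\nu=0$ denotes a fixed network, and the value $\infty$ for any parameter removes the corresponding restriction.

We use the decentralized digital control laws
\begin{equation}\label{ctrl}
u_i(t)=K_ix_i(\hat t_i(t)),\qquad \max\{0,t-h\}\le\hat t_i(t)\le t,
\end{equation}
where the piecewise constant function $\hat t_i$ is the time stamp of the sample in use. The functions $\hat t_i$ are otherwise arbitrary and unrelated. This covers aperiodic sampling, clock drift, delays and lost samples, provided that no sample in use is older than $h$. We compare these laws with the following benchmark, which places no restriction on the information or the structure of the controller.

\begin{definition}\label{defrate}
Fix a subsystem $(A,B,F,C)$. A period $h\in(0,1]$ is admissible if, for every network of copies of this subsystem in $\mathcal N(N,\kappa,\nu)$ and every initial state, some input which is constant on each interval $[kh,(k+1)h)$ achieves $x(t)\to0$. The critical sampling rate $f^\star(N,\kappa,\nu)$ is the infimum of $1/h$ over the admissible periods, and is $\infty$ if there are none.
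\end{definition}

\section{Control Synthesis}

In this section, we show that
\begin{enumerate}
\item[(I)] a local semidefinite program gives a passivating gain together with a bound on its sensitivity to sampling errors;
\item[(II)] the coupling cannot move the outputs far between samples without dissipating energy.
\end{enumerate}
The first lemma addresses (I) by a standard change of variables, also used in \cite{aboudonia}. The scalars $\gamma,\beta>0$ are design parameters common to all subsystems.

\begin{lemma}\label{lemsdp}
Suppose that $E_i\succ0$ and $G_i$ satisfy
\begin{equation}\label{sdp}
\begin{gathered}
E_iC_i^\top=F_i,\qquad (A_iE_i+B_iG_i)+(A_iE_i+B_iG_i)^\top\preceq-2\gamma E_i,\\
\begin{bmatrix}\beta E_i&Z^\top\\ Z&\beta E_i\end{bmatrix}\succeq0
\quad\text{for } Z=A_iE_i+B_iG_i\text{ and for }Z=B_iG_i .
\end{gathered}
\end{equation}
Let $P_i=E_i^{-1}$, $K_i=G_iP_i$ and $|x_i|_i^2=x_i^\top P_ix_i$. Then \eqref{pass} holds, the matrices $A_i+B_iK_i$ and $B_iK_i$ have norm at most $\beta$ with respect to $|\cdot|_i$, and $\gamma\le\beta$. Conversely, for a strictly passivable subsystem, \eqref{sdp} is feasible for all small $\gamma$ and large $\beta$.
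\end{lemma}
\begin{proof}
Let $\bar A_i=A_i+B_iK_i$. After multiplication by $P_i$, the first line of \eqref{sdp} reads $P_iF_i=C_i^\top$ and $P_i\bar A_i+\bar A_i^\top P_i\preceq-2\gamma P_i$. This is equivalent to \eqref{pass}. By the Schur complement, the second line is equivalent to $(ZP_i)^\top P_i(ZP_i)\preceq\beta^2P_i$. These are the norm bounds, and they hold for given $P_i$ and $K_i$ once $\beta$ is large. Finally, $\gamma|x_i|_i^2\le-x_i^\top P_i\bar A_ix_i\le\beta|x_i|_i^2$.
\end{proof}

For (II), we study the motion caused by the coupling alone,
\begin{equation}\label{diff}
c_i\dot y_i=\sum_jl_{ij}(t)(y_j-y_i),\qquad t\in[0,T].
\end{equation}
Write $\|y\|_c^2=\sum_ic_i|y_i|^2$ and define the oscillation and the dissipated energy by
\[
\Osc(y)^2=\sum_ic_i\max_{t,t'\in[0,T]}|y_i(t)-y_i(t')|^2,\qquad
\D=\int_0^T\mathcal P\,dt=\frac{\|y(0)\|_c^2-\|y(T)\|_c^2}{2}.
\]
The maximum is inside the sum because different subsystems sample at different times. Both $\Osc(y)^2$ and $\D$ can be treated one component at a time, so we take $m=1$ in the next two proofs.

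\begin{lemma}\label{lemfixed}
For a network in $\mathcal N(N,\kappa,\nu)$, every solution of \eqref{diff} satisfies
\[
\Osc(y)^2\le2\kappa T\,\D\qquad\text{and}\qquad \Osc(y)^2\le20\,(1+\lceil\nu T\rceil)\,\D .
\]
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality gives $\Osc(y)^2\le T\int_0^T\|\dot y\|_c^2\,dt$ and also $c_i\dot y_i^2\le\kappa\sum_jl_{ij}(y_j-y_i)^2$. Hence, $\|\dot y\|_c^2\le2\kappa\mathcal P$, and the first bound follows.

For the second bound, suppose first that $L$ is constant. The matrix $\Lambda=\operatorname{diag}(c_i)^{-1}L$ is self-adjoint and positive semidefinite with respect to $\|\cdot\|_c$, and $H_t=e^{-t\Lambda}$ is a reversible Markov semigroup. The maximal inequality of Stein and Rota \cite{stein,rota} states that
\begin{equation}\label{stein}
\Big\|\sup_{t\ge0}|H_tg|\Big\|_c\le2\|g\|_c\qquad\text{for all }g\in\mathbb R^M,
\end{equation}
where the supremum is taken entrywise. We recall the reason. For the chain $X_t$ with stationary law proportional to $(c_i)$, the process $(H_tg)(X_t)=\mathbb E[g(X_0)\mid X_r,\ r\ge t]$ is a reverse martingale. Its conditional expectation given $X_0$ is $(H_{2t}g)(X_0)$, so Doob's inequality yields \eqref{stein}.

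Split $y=y^{\rm lo}+y^{\rm hi}$ according to whether the eigenvalues of $\Lambda$ are at most or above $1/T$. The dissipation splits accordingly as $\D=\D^{\rm lo}+\D^{\rm hi}$. For the first part,
\[
\Osc(y^{\rm lo})^2\le T\int_0^T\|\Lambda y^{\rm lo}\|_c^2\,dt\le\D^{\rm lo}.
\]
For the second, let $g_+$ and $g_-$ be the positive and negative parts of $g=y^{\rm hi}(0)$. Since $-H_tg_-\le H_tg\le H_tg_+$, inequality \eqref{stein} gives
\[
\Osc(y^{\rm hi})\le2\|g_+\|_c+2\|g_-\|_c\le\sqrt8\,\|g\|_c .
\]
Moreover, $\D^{\rm hi}\ge\frac12(1-e^{-2})\|g\|_c^2$, so $\Osc(y^{\rm hi})^2\le19\D^{\rm hi}$. Therefore, $\Osc(y)\le\sqrt{\D^{\rm lo}}+\sqrt{19\D^{\rm hi}}\le\sqrt{20\D}$.

In general, $[0,T]$ consists of at most $1+\lceil\nu T\rceil$ intervals on which $L$ is constant. The oscillation is at most the sum of the oscillations on these intervals, and the Cauchy--Schwarz inequality completes the proof.
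\end{proof}

Both bounds become void when strong links switch quickly. The next lemma needs no restriction on the weights or on the switching. Its proof uses the fact that diffusion is monotone in the majorization order \cite{marshall}. It compares the flux through each position in the ranking of the outputs with the flux through each output level.

\begin{lemma}\label{lemsize}
Let $\bar c=\sum_ic_i$. Every solution of \eqref{diff} satisfies
\begin{equation}\label{size}
\sum_ic_i^2\max_{t,t'\in[0,T]}|y_i(t)-y_i(t')|^2\le12\,\bar c\,\D .
\end{equation}
In particular, $\Osc(y)^2\le12N\D$ for every network in $\mathcal N(N,\infty,\infty)$.
\end{lemma}
\begin{proof}
\emph{Step 1: the two fluxes.} The solution is analytic on each closed interval between switches. Hence, $[0,T]$ splits into finitely many intervals, on each of which one ordering of the $y_i$ is valid. At time $t$, divide $[0,\bar c]$ into consecutive intervals $\Delta_i(t)$ of lengths $c_i$, arranged in decreasing order of $y_i(t)$. Let $S(t,\cdot)$ be the continuous concave function with $S(t,0)=0$ and slope $y_i(t)$ on $\Delta_i(t)$. Let $U(t,\theta)=\sum_ic_i\max\{y_i(t)-\theta,0\}$. Both functions are continuous in $t$, and
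\begin{equation}\label{conj}
U(t,\theta)=\max_{s\in[0,\bar c]}\,[S(t,s)-s\theta],\qquad S(t,s)=\min_{\theta\in\mathbb R}\,[U(t,\theta)+s\theta].
\end{equation}
The extrema are attained whenever $s\in\Delta_i(t)$ and $\theta=y_i(t)$.

Put $q=-\partial S/\partial t$. Suppose that $s$ is an endpoint of one of the intervals, and let $\mathcal S$ be the set of nodes placed before $s$. By symmetry of the weights,
\[
q(t,s)=\sum_{i\in\mathcal S,\ j\notin\mathcal S}l_{ij}(y_i-y_j)\ge0 .
\]
On $\Delta_i(t)$, the function $q(t,\cdot)$ is affine with slope $-\dot y_i$. Thus, $q\ge0$ everywhere, and
\begin{equation}\label{speed}
c_i^2\,|\dot y_i(t)|\le2\int_{\Delta_i(t)}q(t,s)\,ds .
\end{equation}
It follows that $S$ is nonincreasing in $t$, and so is $U$ by \eqref{conj}. Define
\[
Q(s)=S(0,s)-S(T,s)=\int_0^Tq(t,s)\,dt,\qquad J(\theta)=U(0,\theta)-U(T,\theta).
\]
Since $\sum_ic_iy_i$ is conserved, the continuous function $J\ge0$ has compact support. For $\theta_0$ below all outputs, $\int_{\theta_0}^\infty U(t,\theta)\,d\theta=\frac12\sum_ic_i(y_i(t)-\theta_0)^2$. Hence, $\int J\,d\theta=\D$.

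\emph{Step 2: comparison of the fluxes.} Let $\psi_s(\theta)=S(0,s)-s\theta-U(T,\theta)$. This function is concave in $\theta$. By \eqref{conj}, it satisfies $\psi_s\le J$ and $\max_\theta\psi_s(\theta)=Q(s)$. Define
\[
J^*(\theta)=\max\{Q(s):\ s\in[0,\bar c],\ \psi_s(\theta)\ge0\}.
\]
The set is nonempty because $\max_s\psi_s(\theta)=J(\theta)\ge0$, and $J^*$ is upper semicontinuous by compactness. For $s\in\Delta_i(t)$, monotonicity in time gives $\psi_s(y_i(t))\ge S(t,s)-sy_i(t)-U(t,y_i(t))=0$. Therefore,
\begin{equation}\label{dom}
Q(s)\le J^*(y_i(t))\qquad\text{for all }s\in\Delta_i(t).
\end{equation}

Suppose that $J^*(\theta)>\lambda>0$. Choose $s$ with $\psi_s(\theta)\ge0$ and $Q(s)>\lambda$, and let $\theta'$ maximize $\psi_s$. By concavity, $J\ge\psi_s>\lambda/2$ on the segment from $(\theta+\theta')/2$ to $\theta'$. This segment lies in one component of the open set $\{J>\lambda/2\}$. Hence, $\theta$ lies in the interval with the same centre as that component and three times its length. In terms of Lebesgue measure, $|\{J^*>\lambda\}|\le3\,|\{J>\lambda/2\}|$. Integrating over $\lambda$ gives
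\begin{equation}\label{jstar}
\int J^*\,d\theta\le6\D .
\end{equation}

\emph{Step 3: the oscillations.} Let the interval $Y_i$ be the range of $y_i$, and let $\epsilon>0$. Every level in $Y_i$ is visited, so \eqref{speed} and \eqref{dom} imply
\[
\sum_ic_i^2\int_{Y_i}\frac{d\theta}{J^*(\theta)+\epsilon}
\le\sum_i\int_0^T\frac{c_i^2|\dot y_i|}{J^*(y_i)+\epsilon}\,dt
\le2\int_0^{\bar c}\!\!\int_0^T\frac{q(t,s)}{Q(s)+\epsilon}\,dt\,ds\le2\bar c .
\]
By the Cauchy--Schwarz inequality and \eqref{jstar},
\[
|Y_i|^2\le(6\D+\epsilon|Y_i|)\int_{Y_i}\frac{d\theta}{J^*(\theta)+\epsilon}.
\]
Multiplying by $c_i^2$, summing over $i$ and letting $\epsilon\to0$ yield \eqref{size}.
\end{proof}

We now combine (I) and (II). Define
\begin{equation}\label{chi}
\chi=\min\{12N,\ 1+2\kappa h,\ 20(1+\lceil\nu h\rceil)\}\ge1,
\end{equation}
so that $\Osc(y)^2\le\chi\D$ for solutions of \eqref{diff} on intervals of length at most $h$. We write $\|x\|^2=\sum_i|x_i|_i^2$.

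\begin{theorem}\label{thmsuff}
Let every subsystem satisfy \eqref{cap} and \eqref{sdp}, and put $h_0=\gamma/(10\beta^2)$. If $h\chi\le h_0$, then for every network in $\mathcal N(N,\kappa,\nu)$ and all time stamps in \eqref{ctrl}, the closed loop satisfies
\[
\|x(t)\|\le e^{-\gamma t/2}\|x(0)\|\qquad\text{for all }t\ge0 .
\]
The condition $h\chi\le h_0$ holds whenever
\begin{equation}\label{explicit}
\frac1h\ge\min\left\{\frac{12N}{h_0},\ \ \frac1{h_0}+\sqrt{\frac{2\kappa}{h_0}},\ \ \frac{40}{h_0}+\sqrt{\frac{20\nu}{h_0}}\right\}.
\end{equation}
For fixed networks, it holds whenever $h\le h_0/20$.
\end{theorem}
\begin{proof}
Let $e_i(t)=x_i(\hat t_i(t))-x_i(t)$. The closed loop is
\[
\dot x_i=F_iv_i+f_i,\qquad f_i=(A_i+B_iK_i)x_i+B_iK_ie_i,
\]
and $\|f\|\le\beta(\|x\|+\|e\|)$ by Lemma \ref{lemsdp}. For an interval $\mathcal T$ of length at most $h$, define
\[
\Osc_{\mathcal T}(x)^2=\sum_i\sup_{t,t'\in\mathcal T}|x_i(t)-x_i(t')|_i^2,\qquad \D_{\mathcal T}(x)=\int_{\mathcal T}\mathcal P\,dt .
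\]
Both $\Osc_{\mathcal T}$ and $\D_{\mathcal T}^{1/2}$ are seminorms on paths.

Consider first a free solution, that is, one with $f=0$. Its outputs solve \eqref{diff}, and $x_i(t)-x_i(t')=c_iF_i(y_i(t)-y_i(t'))$. Since $F_i^\top P_iF_i=c_i^{-1}I_m$, Lemmas \ref{lemfixed} and \ref{lemsize} give $\Osc_{\mathcal T}^2\le\chi\D_{\mathcal T}$. A free solution also satisfies $\frac{d}{dt}\frac12\|x\|^2=-\mathcal P$.

For general $f$, variation of constants gives $x=\bar x+\int_{\mathcal T}x^r\,dr$ on $\mathcal T$. Here $\bar x$ is free, and $x^r$ is zero before time $r$ and is afterwards the free solution starting from $f(r)$. Thus,
\[
\D_{\mathcal T}(x^r)^{1/2}\le\frac{\|f(r)\|}{\sqrt2},\qquad \Osc_{\mathcal T}(x^r)\le\big(1+\sqrt{\chi/2}\big)\|f(r)\| .
\]
Applying the triangle inequality to $\Osc_{\mathcal T}(x)$ and then to $\D_{\mathcal T}(\bar x)^{1/2}$ yields
\begin{equation}\label{forced}
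\Osc_{\mathcal T}(x)\le\sqrt{\chi\D_{\mathcal T}(x)}+\big(1+\sqrt{2\chi}\big)\int_{\mathcal T}\|f\|\,dr .
\end{equation}

Fix $\bar t>0$, and let $\mathsf X^2$, $\mathsf E^2$ and $\mathsf D^2$ be the integrals over $[0,\bar t]$ of $e^{\gamma t}\|x\|^2$, $e^{\gamma t}\|e\|^2$ and $e^{\gamma t}\mathcal P$, respectively. We have $\|e(t)\|\le\Osc_{\mathcal T}(x)$ for $\mathcal T=[\max\{0,t-h\},t]$. Taking weighted $L^2$ norms in \eqref{forced} therefore gives
\[
\mathsf E\le e^{\gamma h/2}\Big(\sqrt{\chi h}\,\mathsf D+(1+\sqrt2)\,\chi h\beta\,(\mathsf X+\mathsf E)\Big).
\]
Since $\chi h\beta^2\le\gamma/10$ and $\gamma h\le1/10$, this implies $\beta\mathsf E\le\frac13\sqrt\gamma\,\mathsf D+\frac27\gamma(\mathsf X+\mathsf E)$. Using $\gamma\le\beta$, we obtain $\beta\mathsf E\le\frac12\sqrt\gamma\,\mathsf D+\frac25\gamma\mathsf X$. Consequently,
\begin{equation}\label{absorb}
\beta\mathsf X\mathsf E\le\mathsf D^2+\Big(\frac1{16}+\frac25\Big)\gamma\mathsf X^2\le\mathsf D^2+\frac\gamma2\mathsf X^2 .
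\end{equation}
On the other hand, Lemma \ref{lemsdp} gives $\frac{d}{dt}\frac12\|x\|^2\le-\gamma\|x\|^2-\mathcal P+\beta\|x\|\|e\|$. Multiplying by $e^{\gamma t}$ and integrating lead to
\[
\tfrac12e^{\gamma\bar t}\|x(\bar t)\|^2+\tfrac\gamma2\mathsf X^2+\mathsf D^2\le\tfrac12\|x(0)\|^2+\beta\mathsf X\mathsf E .
\]
Together with \eqref{absorb}, this proves the decay estimate. The explicit conditions follow from \eqref{chi}, from $\lceil\nu h\rceil\le1+\nu h$, and from the fact that $b_1h+b_2h^2\le1$ whenever $b_1,b_2\ge0$ and $1/h\ge b_1+\sqrt{b_2}$.
\end{proof}

The program \eqref{sdp} contains no network data, and any finite list of strictly passivable models admits common values of $\gamma$ and $\beta$.

For comparison, let $m=1$ and $C_i=[1\ 0\ \cdots\ 0]$. The approximate model of \cite{aboudonia} replaces $F_i$ by $F_i^h=\int_0^he^{A_it}F_i\,dt$. Applying two consecutive inputs from rest shows that passivity with the virtual output $y_i+D_iv_i$ requires $2D_i\ge C_iF_i^h=h/c_i+O(h^2)$. The main theorem of \cite{aboudonia} also requires $2D_i\sum_jl_{ij}\le1$. For small $h$, that certificate thus needs a rate of order $\kappa$, even on fixed networks. Theorem \ref{thmsuff} needs a constant rate on fixed networks and a rate of order $1+\sqrt\kappa$ under arbitrary switching.

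Next, we show that physical damping at the port removes all dependence on the network. For $m=1$, we drop the index $i$ and choose coordinates $x=(y,z)$ in which
\begin{equation}\label{normal}
C=\begin{bmatrix}1&0\end{bmatrix},\quad F=\begin{bmatrix}1/c\\0\end{bmatrix},\quad
A=\begin{bmatrix}a&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad B=\begin{bmatrix}B_1\\B_2\end{bmatrix}.
\end{equation}
The filtered control law is
\begin{equation}\label{filt}
\epsilon\dot{\hat y}=y-\hat y,\qquad \hat x=(\hat y,z),\qquad u(t)=K\hat x(\hat t(t)).
\end{equation}

\begin{theorem}\label{thmdamped}
Consider a finite list of strictly passivable subsystems with $m=1$ and $a<0$, each with a gain $K$ as in Definition \ref{defpass}. There exist $\epsilon,h,\lambda>0$ such that every network in $\mathcal N(\infty,\infty,\infty)$ built from this list is exponentially stable with decay rate $\lambda/2$ under \eqref{filt}, for all time stamps as in \eqref{ctrl}.
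\end{theorem}
\begin{proof}
Since $PF=C^\top$, we have $P=\operatorname{diag}(c,P_z)$. Put $d=y-\hat y$, $\xi=(\hat x,d)$ and $\bar A=A+BK$, so that $x=\hat x+C^\top d$. Without sampling, $\dot x=\bar A\hat x+AC^\top d+Fv$. Hence,
\[
\frac{d}{dt}\frac12x^\top Px=yv+\hat x^\top P\bar A\hat x+ca\,d^2+d\,(g_1\hat y+g_2^\top z),
\]
where $[g_1\ \ g_2^\top]=CP\bar A+CA^\top P$. Note that $g_1=CP\bar AC^\top+ca<0$. The function
\[
W=\tfrac12x^\top Px-\epsilon\big(\tfrac12g_1\hat y^2+\hat y\,g_2^\top z\big)
\]
is therefore positive definite in $(y,z,\hat y)$ for small $\epsilon$. Using $d=\epsilon\dot{\hat y}$, we find
\[
\dot W=yv+\hat x^\top P\bar A\hat x+ca\,d^2-\epsilon\,\hat y\,g_2^\top\dot z .
\]
Here $\dot z$ is linear in $\xi$, with coefficients independent of $\epsilon$. We can thus fix a small $\epsilon$ for which $\dot W\le yv-\gamma'|\xi|^2$ with $\gamma'>0$.

Now include the sampling error $e=\hat x(\hat t)-\hat x$. The derivative of $\hat x$ does not contain $v$. Hence, for some $\beta'>0$,
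\[
\dot W\le yv-\gamma'|\xi|^2+\beta'|\xi||e|,\qquad |\dot{\hat x}|\le\beta'(|\xi|+|e|).
\]
Choose $\lambda>0$ with $\lambda W\le\gamma'|\xi|^2/2$. Let $\mathsf X$ and $\mathsf E$ be the $L^2(0,\bar t)$ norms of $e^{\lambda t/2}\xi$ and $e^{\lambda t/2}e$. Then $\mathsf E\le he^{\lambda h/2}\beta'(\mathsf X+\mathsf E)$, so $\beta'\mathsf E\le\gamma'\mathsf X/2$ for small $h$. It follows that
\[
e^{\lambda\bar t}W(\bar t)\le W(0)+\int_0^{\bar t}e^{\lambda t}yv\,dt .
\]
The constants can be chosen common to the list. Summing over the subsystems and using $\sum_iy_iv_i\le0$ complete the proof.
\end{proof}

\section{Necessary Sampling Rate}

In this section, we show that Theorem \ref{thmsuff} has the optimal order when $a>0$. We construct a network which rotates a sinusoidal output profile once per sampling period while dissipating little energy. The construction combines two classical ideas. One is the loss of controllability under sampling \cite{kalman}. The other is that successive projections onto slowly turning lines rotate a vector almost without loss \cite{aharonov}. The speed of rotation is modulated so that held inputs cancel exactly, even though the mode grows. We write $\jj$ for the imaginary unit.

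\begin{lemma}\label{lemlower}
Let $m=1$ and $a>0$, and let $\sigma\in[0,a/2]$ be such that
$\left[\begin{smallmatrix}A-\sigma I&B\\C&0\end{smallmatrix}\right]$ is nonsingular. There exists $T_0\in(0,1]$ with the following property. For every $T\in(0,T_0]$, there are a $T$-periodic network of copies of the subsystem in
\[
\mathcal N\Big(\frac{26}{aT},\ \frac{156}{aT^2},\ \frac{156}{aT^2}\Big)
\]
and a vector $p_0\neq0$ such that every input which is constant on each interval $[kT,(k+1)T)$ gives
\begin{equation}\label{grow}
p_0^\top x(kT)=e^{\sigma kT}p_0^\top x(0),\qquad k=0,1,2,\dots
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the adjoint system.} Replacing $F$ by $cF$ and $l_{ij}$ by $l_{ij}/c$, we may take $c=1$ in \eqref{normal}. It suffices to find a $T$-periodic Laplacian $\tilde L(t)$ in the stated class and a nonzero $T$-periodic solution of
\begin{equation}\label{adj}
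\dot\xi=\big(I_M\otimes(A^\top-\sigma I)-\tilde L(t)\otimes C^\top F^\top\big)\xi,
\qquad \int_0^Te^{\sigma t}B^\top\xi_i\,dt=0\quad\text{for all }i .
\end{equation}
Indeed, let $L(t)=\tilde L(-t)$ and $p(t)=e^{-\sigma t}\xi(-t)$. Along \eqref{model}, we have $\frac{d}{dt}p^\top x=\sum_ip_i^\top Bu_i$, and this integrates to zero over each hold interval. Thus, \eqref{grow} holds with $p_0=\xi(0)$.

\emph{Step 2: the network.} Put
\[
\mu=\frac{\pi^2\coth1}{a-\sigma},\qquad M=\lceil\mu/T\rceil,\qquad \phi=\frac\pi M,
\]
and label the nodes by the integers modulo $M$. Let $\delta\in[1,3]$ and $\alpha\in\mathbb C$ with $|\alpha|\le1/2$ be parameters. Divide $[0,T)$ into steps $k=0,\dots,2M-1$ of lengths
\[
\tau_k=\frac{T}{2M}\big(1+\real(\bar\alpha e^{\jj k\phi})\big).
\]
For $M\ge2$, these lengths satisfy
\begin{equation}\label{sums}
\sum_k\tau_k=T,\qquad \sum_k\tau_ke^{\jj k\phi}=\frac{T\alpha}2 .
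\end{equation}
During step $k$, each node $i$ is joined to node $k-i$, if different, with weight $\delta/(2\tau_k)$. The degrees are at most $6M/T$, and the switching instants are at least $T/(4M)$ apart. Since $a\mu\le2\pi^2\coth1<26$, we have $M\le26/(aT)$ for small $T$. The network then lies in the stated class.

We seek a solution of the form $\xi_i=\real\big(e^{-2\jj i\phi}(\eta,\zeta)\big)$ with $\eta\in\mathbb C$ and $\zeta\in\mathbb C^{n-1}$, where $n$ is the order of the subsystem. Exchanging the nodes $i$ and $k-i$ for all $i$ sends $\eta$ to $e^{2\jj k\phi}\bar\eta$. Write $\eta=e^{\jj k\phi}(r+\jj w)$ during step $k$, with $r$ and $w$ real. The differential equation in \eqref{adj} is then satisfied if
\begin{equation}\label{red}
\begin{gathered}
\dot r+\jj\dot w=e^{-\jj k\phi}g-\jj\frac{\delta}{\tau_k}w,\qquad g=(a-\sigma)\eta+A_{21}^\top\zeta,\\
\dot\zeta=A_{12}^\top\eta+(A_{22}^\top-\sigma I)\zeta .
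\end{gathered}
\end{equation}
We start from $\eta(0)=1+\jj\phi\omega$ and $\zeta(0)=\zeta_0$, where $\omega\in\mathbb R$ and $\zeta_0\in\mathbb C^{n-1}$ are further parameters.

\emph{Step 3: the limit $T\to0$.} All estimates below are uniform for $(\omega,\delta,\alpha,\zeta_0)$ in a compact set. Note that $MT\to\mu$, so $T$ is of order $\phi$ and $\tau_k=O(\phi^2)$. The term containing $\delta$ in \eqref{red} cannot increase $|\eta|$. By Gronwall's inequality, $\eta$, $\zeta$ and $g$ are bounded on $[0,T]$, and hence $\zeta=\zeta_0+O(\phi)$.

Let $r_k+\jj w_k$ be the value of $e^{-\jj k\phi}\eta$ at the start of step $k$, where $k=2M$ refers to time $T$. Integrating \eqref{red} over step $k$ and multiplying by $e^{-\jj\phi}$ give
\[
w_{k+1}=e^{-\delta}w_k-\phi\,r_k+O(\phi^2).
\]
Since $\delta\ge1$ and $w_0=O(\phi)$, it follows that $w_k=O(\phi)$. The real part of the same computation then reads
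\begin{equation}\label{rk}
r_{k+1}=r_k+\int_{\text{step }k}\real(e^{-\jj k\phi}g)\,dt-\frac{\phi^2}2r_k+\phi e^{-\delta}w_k+O(\phi^3).
\end{equation}
The $2M$ increments are each $O(\phi^2)$, so $r_k=1+O(\phi)$. Consequently,
\begin{equation}\label{wk}
\eta=e^{\jj k\phi}+O(\phi)\ \text{ on step }k,\qquad
w_k=-\frac{\phi}{1-e^{-\delta}}+O(\phi e^{-k}+\phi^2).
\end{equation}
Substituting \eqref{wk} in \eqref{rk} gives
\begin{equation}\label{rk2}
r_{k+1}-r_k=\tau_k\big(a-\sigma+\real(e^{-\jj k\phi}A_{21}^\top\zeta_0)\big)-\frac{\phi^2}2\coth\frac\delta2+O(\phi^2e^{-k}+\phi^3).
\end{equation}
By \eqref{sums}, \eqref{wk} and \eqref{rk2}, we have the uniform convergence
\[
\Theta_T:=\begin{bmatrix}
(w_{2M}-w_0)/\phi\\[2pt] (r_{2M}-r_0)/T\\[2pt] (\zeta(T)-\zeta_0)/T\\[2pt]
\frac1T\int_0^Te^{\sigma t}(B_1\eta+B_2^\top\zeta)\,dt
\end{bmatrix}
\longrightarrow
\Theta_0:=\begin{bmatrix}
-(1-e^{-\delta})^{-1}-\omega\\[2pt]
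a-\sigma-\frac{\pi^2}{\mu}\coth\frac\delta2+\frac12\real(\bar\alpha A_{21}^\top\zeta_0)\\[2pt]
\frac12A_{12}^\top\alpha+(A_{22}^\top-\sigma I)\zeta_0\\[2pt]
\frac12B_1\alpha+B_2^\top\zeta_0
\end{bmatrix}.
\]

\emph{Step 4: an exact solution.} Both $\Theta_T$ and $\Theta_0$ are continuous functions of $(\omega,\delta,\alpha,\zeta_0)\in\mathbb R^2\times\mathbb C^n$, with values in the same space. By the choice of $\mu$, the map $\Theta_0$ vanishes at
\[
\omega=-(1-e^{-2})^{-1},\qquad\delta=2,\qquad\alpha=0,\qquad\zeta_0=0 .
\]
Its Jacobian at this point is block diagonal. The block in $(\omega,\delta)$ is triangular with nonzero diagonal. The block in $(\alpha/2,\zeta_0)$ is the transpose of $\left[\begin{smallmatrix}A_{12}&B_1\\A_{22}-\sigma I&B_2\end{smallmatrix}\right]$, which is nonsingular by the hypothesis on $\sigma$. Thus, $\Theta_0$ has Brouwer degree $\pm1$ on a small ball around this point. By uniform convergence, $\Theta_T$ has a zero in the ball for all small $T$. Since $e^{2M\jj\phi}=1$, such a zero gives a $T$-periodic solution of \eqref{adj}. It is nonzero because $\real\eta(0)=1$.
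\end{proof}

We can now determine the order of the critical sampling rate.

\begin{theorem}\label{thmmain}
Let the subsystem be strictly passivable with $m=1$ and $F\ne0$, and put $\Omega=\min\{N,\sqrt\kappa,\sqrt\nu\}$. There exist $b_1,b_2>0$, depending only on the subsystem, such that the following hold for all $N\in[1,\infty]$ and $\kappa,\nu\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $CAF>0$, then
\[
b_1(1+\Omega)\le f^\star(N,\kappa,\nu)\le b_2(1+\Omega).
\]
\item[(ii)] If $CAF<0$, then $1\le f^\star(N,\kappa,\nu)\le b_2$.
\end{enumerate}
When finite, the upper bounds are achieved by the decentralized laws \eqref{ctrl} and \eqref{filt}, respectively.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems \ref{thmsuff} and \ref{thmdamped}, and $f^\star\ge1$ by definition. It remains to bound $f^\star$ below by a multiple of $\Omega$ in case (i).

Strict passivity and $PF=C^\top$ give $C(A+BK)F=F^\top P(A+BK)F<0$. Since $CAF>0$, we have $CB\ne0$. The matrix in Lemma \ref{lemlower} is therefore singular for at most $n-1$ values of $\sigma$. Fix any other $\sigma\in(0,a/2]$, and let $T_0$ be given by that lemma.

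Let $h\in(0,1]$ and $T=h/\lceil h/T_0\rceil$, so that $hT_0/2\le T\le T_0$. An input held with period $h$ is also held with period $T$. Put $b=\max\{26/a,13/\sqrt a\}$. If $\Omega T\ge b$, then the network of Lemma \ref{lemlower} lies in $\mathcal N(N,\kappa,\nu)$. By \eqref{grow}, its state is unbounded for $x(0)=p_0$ and every held input. Hence, every admissible period satisfies $\Omega hT_0/2<b$, and $f^\star\ge\Omega T_0/(2b)$.
\end{proof}

In case (i), no hold period serves all switching networks, although one local continuous-time gain stabilizes all of them. Bounding any one of the size, the degree and the switching rate restores a common period.

Staggering the clocks does not remove the obstruction when $\sigma=0$ is allowed in Lemma \ref{lemlower}. In that case, $B^\top p_i$ is periodic and has zero integral over every window of length $T$. Suppose that each $u_i$ is zero until an arbitrary first update and is then held with a period which is a multiple of $T$. Only the current hold intervals contribute to $p(t)^\top x(t)-p_0^\top x(0)$, so this difference is bounded by a constant times $|u(t)|$. If $p_0^\top x(0)\ne0$, then $x$ and $u$ cannot both tend to zero.

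Note also that the result for fixed networks fails for directed graphs. Consider the ring $\dot y_i=ay_i+u_i+l(y_{i+1}-y_i)$ with $a>0$, $M\ge3$ and $l=a/(1-\cos(2\pi/M))$. Its first Fourier mode has the eigenvalue $\jj a\cot(\pi/M)$. For $h=2\pi\tan(\pi/M)/a$, this mode returns to its initial value at every sample, whatever the held input. These periods tend to zero as $M\to\infty$.

\section{Application to DC Microgrids}

We consider distributed generation units joined by resistive lines. The weights $l_{ij}$ are the line conductances, and all variables are deviations from a steady state with a common voltage reference $V_r$.

First, let each unit be a controlled current source which feeds a capacitor $c$ and a constant power load $P_\ell$. The linearized dynamics are
\[
c\dot V_i=\frac{P_\ell}{V_r^2}V_i+u_i+v_i,
\]
so $a=P_\ell/(cV_r^2)>0$. The gain $K=-2ca$ satisfies \eqref{sdp} with $\gamma=a$ and $\beta=2a$, which gives $h_0=1/(40a)$. By Theorem \ref{thmsuff}, any $h\le1/(800a)$ stabilizes every fixed linearized microgrid, however many units it has and however short its lines are. For switching microgrids, Theorem \ref{thmmain} shows that the critical rate has the order \eqref{law}. We have not optimized the constants.

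Second, consider the buck converter with a current load and an integrator used in \cite{aboudonia},
\begin{equation}\label{dgu}
c_i\dot V_i=I_i+v_i,\qquad L_i\dot I_i=-V_i-R_iI_i+V_{in_i}u_i,\qquad \dot s_i=\alpha_iV_i,
\end{equation}
where all parameters are positive. As in that model, the integrator is a continuous-time state. Here $C_iA_iF_i=C_iB_i=0$, so the unit is not strictly passivable and the above theorems do not apply. An energy argument in the spirit of \cite{colgate} shows that it nevertheless admits a network-independent digital design.

\begin{proposition}
Let $\varphi_i=L_iI_i+s_i/\alpha_i$. Let each unit \eqref{dgu} sample at time zero and then at intervals of at most $h$, and apply $V_{in_i}u_i=-k_i\varphi_i(\hat t_i)$, where $\hat t_i$ is its latest sampling instant and $0<k_ih<2$. For every network in $\mathcal N(\infty,\kappa,\infty)$ with any finite $\kappa$, the state is bounded and $V_i(t)\to0$ for all $i$.
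\end{proposition}
\begin{proof}
We have $\dot\varphi_i=V_{in_i}u_i-R_iI_i$. Hence, $\rho_i=R_iI_i+k_i\varphi_i$ satisfies
\begin{equation}\label{rho}
\rho_i=-\dot\varphi_i+k_i\big(\varphi_i-\varphi_i(\hat t_i)\big).
\end{equation}
The positive definite function $W_i=\frac12c_iV_i^2+\frac12L_iI_i^2+k_i\varphi_i^2/(2R_i)$ has the derivative $\dot W_i=V_iv_i+\rho_i\dot\varphi_i/R_i$. Within a sampling interval, the Cauchy--Schwarz inequality gives
\[
\int_{\hat t_i}^t\rho_i\dot\varphi_i\,dr=-\int_{\hat t_i}^t\dot\varphi_i^2\,dr+\frac{k_i}2\big(\varphi_i(t)-\varphi_i(\hat t_i)\big)^2\le-\Big(1-\frac{k_ih}2\Big)\int_{\hat t_i}^t\dot\varphi_i^2\,dr .
\]
Summing over the intervals and the units shows that the state is bounded and that $\dot\varphi_i$ is square integrable. By \eqref{rho}, so is $\rho_i$. Since $\dot\rho_i$ is bounded, $\rho_i\to0$. The identity $V_i=(1+k_iL_i/R_i)\dot\varphi_i-(L_i/R_i)\dot\rho_i$ then shows that $\int_t^{t+\tau}V_i\,dr\to0$ as $t\to\infty$ for every $\tau>0$. As $\kappa$ is finite, $\dot V_i$ is bounded. Therefore, $V_i\to0$.
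\end{proof}

\section{Conclusions}

For strictly passivable linear subsystems with scalar inputs and ports on undirected networks, locally synthesized digital controllers with unsynchronized clocks stabilize the exact network at a sampling rate of order $1+\min\{N,\sqrt\kappa,\sqrt\nu\}$. When the high-frequency conductance of the port is negative, no controller with a periodic zero-order hold achieves a better worst-case order. When it is positive, a constant rate suffices with a filtered output. The optimal order at zero conductance remains open. Other open problems are lower bounds for aperiodic or generalized holds, and the extension of Lemma \ref{lemsize} to vector ports which do not satisfy \eqref{cap}.

\end{document}
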